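# The size of linear formulations for semi-continuous transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large an extended formulation for the convex hull of a semi-continuous transportation set must be. Suppose that there are $m$ customers and $n$ suppliers, that at most $p$ suppliers have an initial capacity, and that no supplier has both an initial capacity and a positive lower bound on an arc. For every fixed $m$, we prove that the worst-case extension complexity is $\Theta((p+1)n^m)$. In particular, the quadratic formulation of Angulo, Ahmed and Dey for the inflow set without arc lower bounds has optimal order. The hard instances are explicit, and they remain hard under small changes of the demands, capacities and production bounds. In contrast, for fixed $m$, integer data, nonnegative costs and no arc lower bounds, any fixed relative error can be achieved by a relaxation of size linear in $n$ and polylogarithmic in the largest demand.

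**Keywords:** Extended formulations, semi-continuous variables, transportation problems, disjunctive programming.

## 1 Introduction

An extended formulation of a polyhedron $X$ is a system of linear equations and inequalities whose solution set projects onto $X$. Its size is the number of inequalities. The least possible size is the extension complexity $xc(X)$.

Angulo, Ahmed and Dey [2] study transportation problems in which each of $n$ suppliers either produces nothing or produces at least a prescribed amount. For one customer and no initial capacities, they give a formulation of the convex hull of size $O(n)$. For one customer with initial capacities but no lower bounds on the arcs, their formulation has size $O(n^2)$, which proved too large to include directly in their computational models. For $m$ customers and no arc lower bounds, they show that at most $m$ suppliers produce at any extreme point. Enumerating these suppliers gives a formulation of size $O(n^{m+1})$ for fixed $m$, and they suggest deriving cuts from it for small groups of customers. It is natural to ask whether this enumeration can be avoided, and whether initial capacities really cost an additional factor of $n$.

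Lower bounds on extension complexity originate in the work of Yannakakis [17]. Exponential bounds for several combinatorial polytopes were obtained in [8], with a short counting proof in [13]. For explicit stable set and knapsack polytopes in dimension $n$, the bound $2^{\Omega(n/\log n)}$ of [10] was recently raised to $2^{\Omega(n)}$ in [15]. Closer to our question, [9] excludes formulations of size $f(k)n^{O(1)}$ for stable sets of size $k$, and [6] shows that the disjunctive formulation of Balas [4] uses an optimal order of additional variables among formulations of polynomial size. Formulations for fixed-charge transportation on paths and trees are given in [16] and [3]. These results do not determine the degree of the polynomial for the sets of [2]. Nor can fooling sets do so for general $m$, since their size is at most quadratic in the dimension [7].

We determine this degree for every $m$. Assume that at most $p$ suppliers have an initial capacity and that none of them has a positive arc lower bound. We show that, for fixed $m$, the worst-case extension complexity is
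$$\Theta\big((p+1)\,n^m\big).$$
Thus each customer costs a factor of $n$, and initial capacities can cost one more. To our knowledge, no superlinear lower bound was known for these sets with $m$ fixed. The proof uses a chain of customers along which the flow records the producing suppliers as the digits of a number. We construct valid inequalities that compare this number with a reference value, and we analyze their zeros by counting shattered sets.

Section 2 defines the set and gives the upper bound. Section 3 contains the lower bound, and Section 4 derives the main theorem and its consequences. Section 5 treats approximate formulations, and Section 6 lists some remaining questions.

## 2 The semi-continuous transportation set

Let $N:=\{1,\dots,n\}$ be the suppliers and $M:=\{1,\dots,m\}$ the customers. An instance consists of demands $d_j>0$, production lower bounds $l_i\ge0$, initial capacities $t_i\ge 0$ and arc lower bounds $h_{ij}\ge0$. As in [2], $S_*$ denotes the set of $(x,y)\in\mathbb R^n\times\mathbb R^{nm}$ satisfying

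$$\sum_{i\in N}y_{ij}\ge d_j\qquad\forall j\in M \tag{1}$$
$$\sum_{j\in M}y_{ij}\le t_i+x_i\qquad\forall i\in N \tag{2}$$
$$x_i\in\{0\}\cup[l_i,\infty)\qquad\forall i\in N \tag{3}$$
$$y_{ij}\in\{0\}\cup[h_{ij},\infty)\qquad\forall i\in N,\ j\in M. \tag{4}$$

For $m=1$ this is the inflow set $S(t,h)$. By [2, Proposition 23], $conv(S_*)$ is a polyhedron, and it is pointed because it lies in the nonnegative orthant. We write
$$\sigma(x):=\{i: x_i>0\},\qquad T:=\{i:t_i>0\},\qquad w^{\pm}:=\max\{\pm w,0\}.$$

Passing to a face does not increase extension complexity. If $m=1$ and $t=h>0$, then the face $x=0$ is affinely isomorphic to a 0/1 knapsack polytope, which may require size $2^{\Omega(n)}$ [15]. Some restriction is therefore needed for polynomial size. We use the condition
$$t_i h_{ij}=0\qquad\forall i\in N,\ j\in M, \tag{5}$$
which covers both of the cases $t=0$ and $h=0$ singled out in [2].

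### 2.1 Extreme points of $conv(S_*)$

For $h=0$, the next result is [2, Theorem 21]. A short exchange argument proves it under (5).

**Proposition 1.** *If (5) holds, then every extreme point $(x,y)$ of $conv(S_*)$ satisfies $|\sigma(x)|\le m$.*

*Proof.* The point lies in $S_*$ and is the unique minimizer over $S_*$ of some function $c^\top x+\alpha^\top y$. For $i\in\sigma(x)$ we have $c_i\ge0$, since $x_i$ can be increased. For each customer $j$ that receives flow from $\sigma(x)$, choose $i(j)$ minimizing $c_i+\alpha_{ij}$ over all $i\in\sigma(x)$ with $y_{ij}>0$.

If $|\sigma(x)|>m$, then some $i\in\sigma(x)$ is never chosen. Pick numbers $0\le e_j\le y_{ij}$ with
$$\sum_j e_j=\Big(\sum_j y_{ij}-t_i\Big)^+\le x_i.$$
Set $x_i$ to zero. For each $j$ with $e_j>0$, subtract $e_j$ from $y_{ij}$ and add it to both $y_{i(j)j}$ and $x_{i(j)}$.

Only positive variables are increased. If $t_i=0$, then all flows out of $i$ become zero, and otherwise $h_{ij}=0$ for all $j$. The new point is therefore feasible. Its cost exceeds that of $(x,y)$ by
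$$-c_ix_i+\sum_{j:\,e_j>0}e_j\big(c_{i(j)}+\alpha_{i(j)j}-\alpha_{ij}\big)\le -c_ix_i+c_i\sum_j e_j\le0,$$
contradicting uniqueness. □

### 2.2 A disjunctive formulation

We use the following theorem of Balas [4]. If nonempty polyhedra $X_1,\dots,X_K$ have extended formulations of sizes $f_1,\dots,f_K$, then the closed convex hull of their union has one of size at most $\sum_k(f_k+1)$. The construction below follows [2, Proposition 17].

**Proposition 2.** *If $h=0$ and $|T|\le p$, then*
$$xc(conv(S_*))\le(m+1)(m+p+2)\sum_{k=0}^m\binom nk .$$
*For any $h$ satisfying (5), the same bound holds with an additional factor $2^{m^2}$.*

*Proof.* Let $I\subseteq N$ with $|I|\le m$, and let $A\subseteq\{(i,j)\in I\times M:h_{ij}>0\}$. Define a polyhedron $S_{I,A}\subseteq S_*$ by (1), (2) and the following conditions:

- $x_i\ge l_i$ for $i\in I$;
- $y_{ij}\ge h_{ij}$ for all $(i,j)\in(I\cup T)\times M$ with $h_{ij}=0$ or $(i,j)\in A$;
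- all other variables are zero.

This requires at most $2m+(m+1)(m+p)$ inequalities. For each $I$ there are at most $2^{m^2}$ choices of $A$, and only one if $h=0$. It suffices to show that the closed convex hull $X$ of these polyhedra equals $conv(S_*)$.

We have $X\subseteq conv(S_*)$ because the latter is closed. By Proposition 1, $X$ contains all extreme points of $conv(S_*)$. Every recession direction of $conv(S_*)$ satisfies $y\ge0$ and $\sum_jy_{ij}\le x_i$ for all $i$, so it is a sum of such vectors, each supported on one supplier. The summand for supplier $i$ is a recession direction of the nonempty polyhedron $S_{\{i\},A}$ with $A$ maximal, and hence of $X$. □

## 3 A chain of customers

Fix integers $m\ge1$, $q\ge2$, $p\ge0$ and $n\ge p+qm$. Let $N_0:=\{1,\dots,p\}$, and let $N_1,\dots,N_m$ be disjoint $q$-element subsets of $N\setminus N_0$. Put $U:=N_1\cup\dots\cup N_m$. Within each $N_j$, $j\in M$, give the suppliers distinct ranks $r_i\in\{0,\dots,q-1\}$.

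The *chain instance* has $h=0$ and
$$d_j:=(p+1)q^{j-1},\qquad l_i:=(r_i+1)d_j\qquad\forall j\in M,\ i\in N_j.$$
We set $l_i:=1$ for $i\notin U$. The initial capacity is $t_i:=1$ for $i\in N_0$, and zero otherwise.

### 3.1 A face of $conv(S_*)$

A *selection* is a set $I=\{i_1,\dots,i_m\}$ with $i_j\in N_j$. Given a selection $I$ and $s\in[0,1]^p$, define
$$a_0:=\sum_{i=1}^ps_i,\qquad a_j:=a_{j-1}+r_{i_j}d_j\quad\forall j\in M. \tag{6}$$
By induction,
$$0\le a_{j-1}\le d_j-1\qquad\forall j\in M. \tag{7}$$
Let $v(I,s)$ be the point with
$$y_{i1}=s_i\ \ (i\in N_0),\qquad x_{i_j}=l_{i_j},\quad y_{i_jj}=d_j-a_{j-1}\ \ (j\in M),\qquad y_{i_j,j+1}=a_j\ \ (1\le j<m),$$
and all other entries zero. Supplier $i_j$ completes the demand of customer $j$ and, if $j<m$, sends its surplus $a_j$ to the next customer. Thus $v(I,s)\in S_*$. Let $P$ be the convex hull of all these points. It is a polytope with more than one point.

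**Proposition 3.** *$P$ is a face of $conv(S_*)$.*

*Proof.* We repeatedly impose equality in a linear inequality that is valid for the set obtained so far. Each such step replaces the convex hull by one of its faces.

First set $x_i=0$ for $i\notin U$. Also set $y_{ik}=0$ whenever $i\in N_j$, $0\le j\le m$, and $k\notin\{j,j+1\}$. Call the resulting set $S^0$. On $S^0$, customer $j$ is served only by $N_{j-1}\cup N_j$. For $j\in M$, let $S^j$ consist of the points of $S^{j-1}$ with $\sum_{i\in N_j}x_i/l_i=1$.

Claim: On $S^{j-1}$, customer $j$ receives positive flow from $N_j$.

For $j=1$, the suppliers in $N_0$ provide at most $p<d_1$. Suppose that the claim holds for some $j<m$. Then on $S^j$ exactly one supplier $i\in N_j$ produces, and $x_i=l_i\le qd_j=d_{j+1}$. A positive part of this amount goes to customer $j$. Hence $N_j$ cannot cover the demand of customer $j+1$. ◇

By the claim, $\sum_{i\in N_j}x_i/l_i\ge1$ is valid on $S^{j-1}$. Thus $conv(S^m)$ is a face. At each point of $S^m$, the producing suppliers form a selection and produce exactly their lower bounds. Finally, impose equality in (1) for all $j$, and in (2) for all $i\in N_1\cup\dots\cup N_{m-1}$. The remaining points are exactly the points $v(I,s)$. □

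### 3.2 Valid inequalities for $P$

Let $\Lambda:=\{0,1,\dots,(p+1)q^m-1\}$. Every $\theta\in\Lambda$ has a unique expansion
$$\theta=k+\sum_{j\in M}\bar r_jd_j,\qquad k\in\{0,\dots,p\},\quad \bar r_j\in\{0,\dots,q-1\}.$$
Let $I_\theta$ be the selection with ranks $\bar r_1,\dots,\bar r_m$. Let $v^\theta:=v(I_\theta,s)$, where $s$ consists of $k$ ones followed by zeros. At this point, (6) gives $a_m=\theta$.

For $j=0,\dots,m$, put $b_j:=k-1+\sum_{\nu=1}^j\bar r_\nu d_\nu$. For each $E\subseteq U\setminus I_\theta$, define the affine function
$$
\begin{aligned}
g_{\theta,E}(x,y):=\sum_{i=k}^{p}y_{i1}
&+\sum_{j\in M}\ \sum_{i\in N_j:\,r_i>\bar r_j}\Big(x_i-y_{ij}-b_j\frac{x_i}{l_i}\Big)\\
&+\sum_{j\in M}\ \sum_{i\in E\cap N_j}\Big(y_{ij}-(d_j-b_{j-1})\frac{x_i}{l_i}\Big),
\end{aligned}
$$
where $y_{01}$ stands for the constant $1$. When $m=1$, $k\ge1$ and $\bar r_1=q-1$, the inequality $g_{\theta,E}\ge0$ is the restriction to $P$ of a reverse cover inequality of [2].

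**Proposition 4.** *Let $\theta\in\Lambda$.*

1. *For every $E\subseteq U\setminus I_\theta$, we have $g_{\theta,E}\ge0$ on $P$ and $g_{\theta,E}(v^\theta)=1$.*
2. *For every $\phi\in\Lambda$ with $\phi<\theta$, there is a set $Z_{\phi\theta}\subseteq I_\phi\setminus I_\theta$ such that $g_{\theta,E}(v^\phi)=0$ whenever $E\cap(I_\phi\setminus I_\theta)=Z_{\phi\theta}$.*

*Proof.* Consider a point $v=v(I,s)$, and put $s_0:=1$. Define
$$\beta:=\sum_{i=k}^ps_i,\qquad w_j:=a_j-b_j,\qquad J:=\{j\in M:i_j\notin I_\theta\}.$$
At $v$ we have $x_{i_j}-y_{i_jj}=a_j$, and the terms belonging to suppliers in $U\setminus I$ vanish. Therefore
$$g_{\theta,E}(v)=\beta+\sum_{j:\,r_{i_j}>\bar r_j}w_j-\sum_{j:\,i_j\in E}w_{j-1}. \tag{8}$$

Claim 1: $\displaystyle\sum_{j:\,r_{i_j}>\bar r_j}w_j=w_m^+-w_0^++\sum_{j\in J}w_{j-1}^+$.

Applying (7) to both $v$ and $v^\theta$ gives $|w_{j-1}|\le d_j$. Moreover,
$$w_j=w_{j-1}+(r_{i_j}-\bar r_j)d_j.$$
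Hence $w_j\ge0$ if $r_{i_j}>\bar r_j$, and $w_j\le0$ if $r_{i_j}<\bar r_j$. The left-hand side thus equals $\sum_{j\in J}w_j^+$. Since $w_j=w_{j-1}$ for $j\notin J$, telescoping gives $\sum_{j\in J}(w_j^+-w_{j-1}^+)=w_m^+-w_0^+$. ◇

Claim 2: $\beta\ge w_0^+$, with equality if $s$ consists of ones followed by zeros.

We have $\beta\ge0$. From $w_0=\sum_{i=0}^ps_i-k$ we obtain
$$\beta-w_0=\sum_{i=0}^{k-1}(1-s_i)\ge0.$$
Suppose that $s$ consists of $k'$ ones followed by zeros. Then $\beta=0$ if $k'<k$, and $\beta=w_0$ otherwise. ◇

Note that $i_j\in E$ implies $j\in J$. Substituting Claim 1 into (8) and using $w^+-w=w^-$, we find
$$g_{\theta,E}(v)=(\beta-w_0^+)+w_m^++\sum_{j\in J:\,i_j\notin E}w_{j-1}^++\sum_{j\in J:\,i_j\in E}w_{j-1}^-. \tag{9}$$
Every term is nonnegative. At $v^\theta$ we have $J=\emptyset$, $\beta=w_0^+$ and $w_m=1$. This proves part 1.

Now take $v=v^\phi$ with $\phi<\theta$. Then $\beta=w_0^+$ and $w_m=\phi-\theta+1\le0$, so the first two terms of (9) vanish. The set
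$$Z_{\phi\theta}:=\{i_j: j\in J,\ w_{j-1}>0\}$$
does not depend on $E$. If $E\cap(I_\phi\setminus I_\theta)=Z_{\phi\theta}$, then both sums in (9) vanish as well. □

### 3.3 Extended formulations for $P$

The nonnegative rank $rank_+(H)$ of a nonnegative matrix $H$ is the least number of nonnegative rank-one matrices whose sum is $H$. We bound it by showing that one summand can be positive on only a small fraction of certain designated entries, as in [13].

A family $\mathcal E$ of sets *shatters* a set $W$ if every subset of $W$ has the form $E\cap W$ with $E\in\mathcal E$. We need Pajor's form of the Sauer–Shelah lemma.

**Lemma 5** ([14]). *A family $\mathcal E$ of subsets of a finite set shatters at least $|\mathcal E|$ sets.*

The lemma lets us disregard the particular patterns $Z_{\phi\theta}$. We then encode a pair of sets by its union, an idea familiar from work on sunflowers [1]. Put
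$$\gamma_q:=\frac{q\,2^{q-1}}{2^q-1}>\frac q2.$$
Let $H$ be the matrix with rows indexed by the pairs $(\theta,E)$, columns indexed by $\phi\in\Lambda$, and entries $g_{\theta,E}(v^\phi)$.

**Theorem 6.** *For the chain instance,*
$$xc(conv(S_*))\ge xc(P)\ge rank_+(H)\ge(p+1)\gamma_q^m.$$

*Proof.* The first inequality follows from Proposition 3. The second follows from Proposition 4 and Proposition 11 in the Appendix.

In row $(\theta,E)$, designate the entry in column $\theta$. There are
$$(p+1)\,q^m\,2^{(q-1)m} \tag{10}$$
designated entries, and each equals $1$. Fix one summand of a decomposition of $H$ into nonnegative rank-one matrices. Let $\mathcal E_\theta$ be the family of sets $E$ for which this summand is positive at the designated entry of row $(\theta,E)$. The support of the summand is a product of a set of rows and a set of columns, so
$$E\in\mathcal E_\theta,\quad\mathcal E_\phi\ne\emptyset\quad\Longrightarrow\quad g_{\theta,E}(v^\phi)>0. \tag{11}$$

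Let $\mathcal W$ be the set of pairs $(\theta,W)$ such that $\mathcal E_\theta$ shatters $W$. For any such pair, $\mathcal E_\theta\neq\emptyset$ and $W\subseteq U\setminus I_\theta$. Lemma 5 gives $\sum_\theta|\mathcal E_\theta|\le|\mathcal W|$.

Claim: The map $(\theta,W)\mapsto I_\theta\cup W$ is injective on $\mathcal W$.

Suppose that $(\theta,W)$ and $(\phi,W')$ have the same image. If $\phi=\theta$, then $W=W'$. Otherwise we may assume that $\phi<\theta$. Equality of the images implies $I_\phi\setminus I_\theta\subseteq W$. Since $\mathcal E_\theta$ shatters $W$, it contains a set $E$ with $E\cap(I_\phi\setminus I_\theta)=Z_{\phi\theta}$. Proposition 4 gives $g_{\theta,E}(v^\phi)=0$, contradicting (11). ◇

Every image is a subset of $U$ that meets each of $N_1,\dots,N_m$. Hence $|\mathcal W|\le(2^q-1)^m$, and the summand is positive on at most this many designated entries. Dividing (10) by $(2^q-1)^m$ gives the result. □

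## 4 The size of exact formulations

### 4.1 The worst case

Let $\xi(n,m,p)$ be the largest value of $xc(conv(S_*))$ over instances with $n$ suppliers, $m$ customers, $h=0$ and $|T|\le p$. Sections 2 and 3 together yield our main result.

**Theorem 7.** *For $m\ge1$, $n\ge4m$ and $0\le p\le n$,*
$$\frac{p+1}{2}\Big(\frac{n}{6m}\Big)^m\le\xi(n,m,p)\le(m+1)(m+p+2)\Big(\frac{en}{m}\Big)^m.$$
*In particular, $\xi(n,m,p)=\Theta((p+1)n^m)$ for fixed $m$. The maximum has the same order for fixed $m$ if all $h$ satisfying (5) are allowed.*

*Proof.* The upper bounds follow from Proposition 2 and $\sum_{k\le m}\binom nk\le(en/m)^m$.

For the lower bound, take the chain instance with parameters $p':=\min\{p,\lfloor n/2\rfloor\}$ and $q:=\lfloor n/(2m)\rfloor\ge2$. Then
$$p'+qm\le n,\qquad p'+1\ge\frac{p+1}2,\qquad \gamma_q>\frac q2\ge\frac{n}{6m},$$
and Theorem 6 applies. □

The two bounds differ by a factor $2^{O(m)}$ that does not depend on $n$ or $p$. We record some special cases.

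**Corollary 8.**

1. *For fixed $m$, the worst-case extension complexity of $conv(S_*)$ is $\Theta(n^m)$ when $t=0$, and $\Theta(n^{m+1})$ when $h=0$.*
2. *For every $n\ge3$, some inflow set with $t\in\{0,1\}^n$ satisfies $xc(conv(S(t,0)))\ge n^2/8$.*
3. *For $n=2m$, some instance with $t=0$ and $h=0$ satisfies $xc(conv(S_*))\ge(4/3)^m$.*

*Proof.* Part 1 is Theorem 7 with $p=0$ and $p=n$. For part 2, use Theorem 6 with $m=1$, $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. For part 3, use it with $p=0$ and $q=2$. □

Thus the two-customer relaxation suggested in [2] has worst-case extension complexity $\Theta(n^3)$.

### 4.2 The case $t>0$

The chain instance has many zero capacities and exact divisibility among its data. Neither feature is essential.

**Proposition 9.** *Every instance with $h=0$ whose data $(l,d,t)$ are sufficiently close to those of a chain instance satisfies*
$$xc(conv(S_*))\ge(p+1)\gamma_q^m-1.$$
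*In particular, for fixed $m$, size $\Omega(n^{m+1})$ is needed for some instances with $h=0$ and $t_i>0$ for all $i$.*

*Proof.* Let $S_*$ be the chain instance. Choose an affine function $f$ that is nonnegative on $conv(S_*)$ and vanishes there exactly on $P$. Since $P$ is bounded, $f$ increases strictly along every extreme ray of $conv(S_*)$. By adding a large multiple of $f$, we may therefore assume that every $g_{\theta,E}$ is nonnegative on $S_*$. This does not change $H$.

When $h=0$, the feasible set is the union, over $I\subseteq N$, of the polyhedra defined by (1), (2), $y\ge0$, $x_i\ge l_i$ on $I$, and $x_i=0$ outside $I$. The data occur only in the right-hand sides. Near the chain instance we have $\sum_it_i<\sum_jd_j$, so such a polyhedron is nonempty exactly when $I\ne\emptyset$. By Hoffman's theorem [12], nonempty polyhedra with a fixed constraint matrix depend Lipschitz continuously on the right-hand side in Hausdorff distance. Hence the perturbed set $S_*'$ tends to $S_*$ in this distance as the perturbation tends to zero.

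We can thus choose points $\tilde v^\phi\in S_*'$ tending to $v^\phi$, and numbers $\eta\to0$ such that all functions $g_{\theta,E}+\eta$ are nonnegative on $S'_*$. The matrix with entries $g_{\theta,E}(\tilde v^\phi)+\eta$ tends to $H$. By Proposition 11, its nonnegative rank is at most $xc(conv(S_*'))+1$.

The matrices of nonnegative rank at most a given number form a closed set, because nonnegative summands are bounded entrywise by their sum. For small perturbations we obtain $xc(conv(S'_*))+1\ge rank_+(H)$, and Theorem 6 gives the bound. For the last statement, perturb the instance used in Theorem 7 with $p=n$. □

## 5 Approximate formulations

The growth in Theorem 7 can be avoided when costs are nonnegative and a relative error is allowed. We enumerate rounded flow values and leave the choice of suppliers to the linear program. Disjunctions have been used to obtain approximate formulations of other mixed-integer sets in [5], and related covering problems with few constraints are approximated in [11].

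**Proposition 10.** *Fix $m$. Let $h=0$, let $l,d,t$ be integral, let $D:=\max_jd_j$, and let $0<\epsilon\le1$. There is a polyhedron $R\supseteq conv(S_*)$ with*
$$xc(R)=O\Big(n\big(\epsilon^{-1}\log(2D)\big)^{2m-1}\Big)$$
*such that, for all $(c,\alpha)\ge0$,*
$$\min_{(x,y)\in S_*}\big(c^\top x+\alpha^\top y\big)\le(1+\epsilon)\min_{(x,y)\in R}\big(c^\top x+\alpha^\top y\big).$$

*Proof.* Let $\Gamma$ consist of the powers $(1+\epsilon)^k$ with $k=0,\dots,\lceil\log_{1+\epsilon}D\rceil$. Let $\mathcal G$ be the set of $m\times m$ matrices with entries in $\Gamma\cup\{0\}$, at most $2m-1$ of them nonzero.

For $i\in N$ and nonzero $u\in\mathbb R^m_+$, let $z(i,u)$ be the vector with $y_{ij}=u_j$ for all $j$, $x_i=\max\{l_i,\sum_ju_j\}$, and all other entries zero. Put $z(i,0):=0$. For $G\in\mathcal G$ with rows $G_1,\dots,G_m$, define
$$B_G:=\Big\{(0,y):\ y\ge0,\ \ \sum_jy_{ij}\le t_i\ \ \forall i,\ \ \sum_iy_{ij}\ge d_j-\sum_kG_{kj}\ \ \forall j\Big\},$$
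$$Q_G:=B_G+\sum_{k=1}^m conv\{z(i,G_k):i\in N\}.$$
The sum of a point of $B_G$ and vectors $z(i_1,G_1),\dots,z(i_m,G_m)$ lies in $S_*$, even if suppliers repeat. Hence $Q_G\subseteq conv(S_*)$. Each nonempty $Q_G$ is a polytope with a formulation of size $O(nm)$. By the theorem of Balas, $Q:=conv(\bigcup_GQ_G)$ has one of size $O(n|\Gamma|^{2m-1})$.

Claim: For each extreme point $(x,y)$ of $conv(S_*)$, some point of $Q$ is componentwise at most $(1+\epsilon)(x,y)$.

Let $I:=\sigma(x)$, so that $|I|\le m$. The point is a vertex of $S_{I,\emptyset}$, whose constraint matrix is totally unimodular, and is therefore integral. Its arcs with positive flow form a forest, since otherwise flow could be shifted in both directions around a cycle.

Choose integers $0\le e_{ij}\le y_{ij}$ with $\sum_je_{ij}=(\sum_jy_{ij}-t_i)^+\le x_i$ for every $i$. Then $e$ is supported on $I\times M$ and has at most $2m-1$ nonzero entries. Round each positive number $\min\{e_{ij},d_j\}$ up to the nearest element of $\Gamma$. The rows indexed by $I$, padded with zero rows, form a matrix $G\in\mathcal G$ with $(0,y-e)\in B_G$. Assigning each nonzero row to the supplier it came from gives the required point of $Q_G$. ◇

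Let $R:=(1+\epsilon)^{-1}Q+\mathbb R_+^{n+nm}$. By the claim, $R$ contains all extreme points of $conv(S_*)$. All recession directions of $conv(S_*)$ are nonnegative, so $R\supseteq conv(S_*)$. A nonnegative objective has minimum over $R$ equal to $(1+\epsilon)^{-1}$ times its minimum over $Q$. Since $Q\subseteq conv(S_*)$, the guarantee follows. □

The chain instances have $D\le(n+1)^m$. For fixed $m$ and $\epsilon$, they therefore admit such relaxations of size $O(n\log^{2m-1}n)$, although their exact formulations can require size $\Omega(n^{m+1})$.

## 6 Conclusions

Under condition (5), we have determined the worst-case extension complexity of semi-continuous transportation sets, up to a constant factor, for every fixed number of customers. Enumerating the producing suppliers gives the optimal order, and the gap between the two inflow formulations of [2] is unavoidable.

Two questions remain. Our hard instances use demands that grow geometrically along the chain, and we do not know the exponent when all demands are equal. Our lower bound also concerns only linear formulations, so semidefinite or second-order cone formulations might achieve a smaller exponent.

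## Appendix

For completeness, we prove the form of Yannakakis's bound [17] used above.

**Proposition 11.** *Let $X$ be a nonempty polyhedron, let $g_1,\dots,g_K$ be affine functions that are nonnegative on $X$, and let $v_1,\dots,v_L\in X$. The matrix $(g_a(v_b))$ has nonnegative rank at most $xc(X)+1$. If $X$ is a polytope with more than one point, then its nonnegative rank is at most $xc(X)$.*

*Proof.* Let $Y$ be the solution set of an extended formulation of size $r=xc(X)$, with projection $\pi$ and inequality slacks $\rho_1,\dots,\rho_r$. By linear programming duality, every affine function $g$ that is nonnegative on $X$ satisfies
$$g\circ\pi=\min_Xg+\sum_{k=1}^r\mu_k\rho_k\qquad\text{on }Y$$
for some $\mu\ge0$. Evaluating these identities for $g_1,\dots,g_K$ at fixed preimages of $v_1,\dots,v_L$ gives a decomposition with at most $r+1$ terms.

If $X$ is a polytope with more than one point, choose an affine function $f$ with minimum $0$ and maximum $1$ on $X$. Adding the identities for $f$ and $1-f$ expresses the constant $1$ as a nonnegative combination of the slacks. The constant term can then be absorbed into the other $r$ terms. □
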